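# Semi-Random Noisy and One-Bit Completion of Rank-One Sign Matrices at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noisy and one-bit matrix completion in the *semi-random model*. Each entry of a $d\times d$ matrix is sampled with probability $p$, an adversary who sees the matrix and the sample adds any number of entries, and then the noise is drawn. Existing algorithms for this model need polylogarithmically many samples per row, which leaves open whether the adversary costs anything at all.

We show that it asymptotically costs nothing for rank-one matrices with entries $\pm\alpha$, when $pd$ is a constant and the noise is i.i.d., symmetric and of known law. For every $\epsilon>0$, a polynomial-time algorithm comes within $\epsilon$ of the Bayes-optimal mean squared error of the uniform model, against every adversary. The exponent of the running time depends on $\epsilon$ and the model parameters. In particular, nontrivial recovery is possible exactly above the Kesten–Stigum threshold. The algorithm replaces spectral reweighting of entries by a linear program over long walks. It also gives weak recovery above the Kesten–Stigum bound for rank-$r$ matrices sampled in orthogonal $r\times r$ blocks.

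## 1 INTRODUCTION

We study the estimation of a low-rank matrix $\mathbf M^\star\in\mathbb R^{d\times d}$ from noisy observations on a set of entries $\Omega$. In the semi-random model of Cheng and Ge (2018), $\Omega$ contains a uniform sample of rate $p$, and an adversary chooses the rest. The added observations are as accurate as the others. Even so, they destroy the regularity on which most algorithms rely.

Gao, Chen and Cheng (2026) showed that a spectral preprocessing restores enough regularity for noisy and one-bit completion of rank-$r$ matrices once $pd\gtrsim r^4\log^3 d$. Their bounds are weaker than those of the uniform model, and they ask for more samples. To decide whether a loss is necessary, one needs a setting in which the uniform model is understood exactly. The standard one is
$$\mathbf M^\star_{ij}=\alpha x_ix_j,\qquad p=n/d,$$
where every row and column carries an unknown sign and $n$ is a constant. We use two observation models, both with i.i.d. symmetric noise $\mathbf N_{ij}$.

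**Noisy Matrix Completion.** For $(i,j)\in\Omega$ we see $\mathbf M^\star_{ij}+\mathbf N_{ij}$.

**One-Bit Matrix Completion.** For $(i,j)\in\Omega$ we see only the sign of $\mathbf M^\star_{ij}+\mathbf N_{ij}$ (Davenport et al., 2014). Under uniform sampling, this is the bipartite censored block model, also called $\mathbb Z_2$-synchronization.

Let $\kappa\in(0,1]$ be the fraction of the variance of a random sign that one observation explains. Under uniform sampling, one can beat the zero estimator exactly when $n\kappa>1$. This is the Kesten–Stigum threshold. We ask:

*Can an efficient algorithm attain the exact threshold and the exact optimal error of the uniform model on a semi-random sample?*

There are reasons for doubt. Algorithms that reach the threshold use the locally tree-like shape of the sample, and the adversary can bury that shape under $\Theta(d^2)$ entries. The preprocessing of Cheng and Ge needs $pd\gtrsim\log d$. And in the closely related stochastic block model, a monotone adversary provably shifts the threshold (Moitra et al., 2016).

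### 1.1 Our Contributions

We answer the question affirmatively.

**Theorem 1** (Informal, see Theorems 2 and 3). *Let $\mathbf M^\star$ have rank one and entries $\pm\alpha$. Fix $n=pd$ and a known symmetric observation model. There is a constant $\omega$, positive if and only if $n\kappa>1$, with the following properties.*

1. *With random signs and no adversary, every estimator has mean squared error at least $\alpha^2(1-\omega^2-o(1))$ per entry.*
2. *For every fixed $\epsilon>0$, a polynomial-time algorithm has error at most $\alpha^2(1-\omega^2+\epsilon)$ per entry, for large $d$. This holds for all signs and every semi-random adversary that does not see the noise.*

To our knowledge, this is the first polynomial-time algorithm that reaches the threshold when the number of added entries is unlimited. The main ingredients are as follows.

- **A certificate that survives added entries.** We introduce *spread flows*, which are distributions on walks with small one- and two-point marginals. A linear program finds them, and adding entries cannot destroy them (Lemma 1).
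- **A variance bound for every pattern.** Any spread flow, in any graph, yields an unbiased estimator of bounded variance (Lemmas 2 and 4). A uniform sample contains such flows all the way down to the threshold (Lemma 3).
- **Optimal error.** The noise in a flow estimator comes almost entirely from its first few steps. This lets us simulate the independent boundary observations that belief propagation needs (Theorem 3).
- **Higher rank.** The same flows give weak recovery for matrices with orthogonal blocks, under moment assumptions only (Corollary 3).

Our results are sharp for a narrower class of matrices than that of Gao et al. (2026). We make no claim about general incoherent matrices, and our running time is a polynomial of large degree.

### 1.2 Technical Overview

View $\Omega$ as a bipartite graph. The product of normalized observations along a path from $a$ to $o$ is an unbiased estimator of $x_ax_o$. If we average over a random path $\gamma$, the second moment is $\mathbb E\,z^{|\gamma\cap\gamma'|}$, where $z=1/\kappa$ and $\gamma'$ is an independent copy. So we want a distribution on paths that rarely overlap. The hidden uniform sample supports one. However, its paths have logarithmic length, and $\Omega$ may contain $d^{\Theta(\log d)}$ paths of that length.

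**Preprocessing.** The overlap of two walks is at most the last time at which one of them meets the other. Suppose that the position of a walk after $k$ steps has point probabilities $O(m^{-k})$ for some $m>z$. Then a meeting at time $k$ is rare enough to pay for an overlap of $k$ edges, whatever cycles the graph has. This condition is linear in the distribution. In the uniform sample it can be met for every $m<n$, which gives the threshold $z<n$.

**Long Walks.** A walk cannot keep spreading beyond $\log_m d$ steps, and we need walks several times longer. We split them into a constant number of legs and require spreading from both ends of each middle leg. In the analysis, we cut the walk at the leg with the least overlap. The other legs pay for the cut.

**From Weak to Optimal Recovery.** To estimate an entry, we enumerate small trees around its row and its column. We send flows from the boundary of these trees to one reference row of high degree, and then run belief propagation. The error of such a candidate does not depend on the unknown signs, so we can select the best candidate by simulation.

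### 1.3 Related Work

**Semi-Random Matrix Completion.** Cheng and Ge (2018) treat exact observations, and Gao et al. (2026) extend their preprocessing to general losses. Kelner et al. (2024) obtain high accuracy in nearly linear time, using flow algorithms to reweight single entries. All three allow general rank and need $pd\ge\mathrm{poly}(r,\log d)$.

**Sharp Thresholds.** For labeled random graphs, the threshold was conjectured by Heimlicher et al. (2012). See Lelarge et al. (2015) for impossibility below it, and Saade et al. (2015) and Stephan and Massoulié (2022) for algorithms above it. Bordenave et al. (2023) study matrix completion at constant $pd$ under uniform sampling. Guionnet et al. (2022) study dense models with inhomogeneous noise.

**Robustness Near the Threshold.** Semidefinite programs approach the threshold as the degree grows (Montanari and Sen, 2016). Ding et al. (2021) and Mohanty et al. (2024) reach it in block models when a small fraction of the edges is corrupted. Our adversary is incomparable to theirs: its budget is unlimited, but it controls only locations. Makarychev et al. (2015) allow arbitrary graphs with random noise and obtain approximation guarantees.

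**Ideas We Borrow.** Estimators built from long paths are due to Massoulié (2014), Mossel et al. (2018) and Hopkins and Steurer (2017). Path measures with small overlaps come from Benjamini et al. (1998), and Abbe et al. (2018) applied them to synchronization on grids. Refining a weak estimate by local belief propagation is due to Mossel et al. (2016). Our treatment of trees follows Evans et al. (2000) and Yu and Polyanskiy (2024).

## 2 PRELIMINARIES

### 2.1 Notation

The $d$ rows and $d$ columns form the vertex set $V$ of a bipartite graph whose edges are the entries. *Step $k$* of a walk $\gamma=(\gamma_0,\dots,\gamma_\ell)$ is the edge $\{\gamma_{k-1},\gamma_k\}$. We write $\mathrm{clip}$ for the projection onto $[-1,1]$. A random sign *has bias $b$ toward* $s\in\{\pm1\}$ if its mean is $bs$.

Asymptotic notation refers to $d\to\infty$ with all other parameters fixed, and $\mathrm{polylog}$ means $(\log d)^{O(1)}$. Algorithms are randomized and use real arithmetic. Until Section 4 we rescale so that $\mathbf M^\star_{ij}=x_ix_j$, with $x\in\{\pm1\}^V$.

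### 2.2 Semi-Random Matrix Completion

We use the model of Gao et al. (2026, Definition 2).

**Definition 1** (Semi-Random Sample). *The set $\Omega_0$ contains each entry independently with probability $p=n/d$. An adversary who knows $\Omega_0$ and $\mathbf M^\star$ chooses any $\Omega\supseteq\Omega_0$. The noise is drawn afterwards. The algorithm receives $\Omega$ and the observations on it, but not $\Omega_0$.*

This includes independent sampling with unknown probabilities $p_{ij}\ge p$.

### 2.3 Condition on the Observations

**Condition 1** (Symmetry). *The observation on $e=(i,j)$ is $Y_e=x_ix_j\xi_e$, where the $\xi_e$ are i.i.d. real random variables of known law.*

For a uniform sign $X$ independent of $\xi$, let $\psi(y)=\mathbb E[X\mid X\xi=y]$. We assume that the algorithm knows $n$, can sample $\xi$, and can evaluate $\psi$. The function $\psi$ is odd, so evaluating $\mathbb E[X\psi(X\xi)]$ in two ways gives
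$$\kappa:=\mathbb E\,\psi(\xi)^2=\mathbb E\,\psi(\xi).$$
We assume $\kappa>0$ and put $z=1/\kappa\ge1$. Then
$$\psi(Y_e)/\kappa=x_ix_j\zeta_e,\qquad\text{where the }\zeta_e\text{ are i.i.d.},\quad \mathbb E\zeta_e=1,\quad \mathbb E\zeta_e^2=z. \tag{1}$$

### 2.4 The Optimal Error of the Uniform Model

Take a Galton–Watson tree with $\mathrm{Poisson}(n)$ offspring, cut at depth $R$, with independent uniform signs on its vertices. Reveal the tree and one observation on each edge. For each vertex at depth $R$, also reveal an independent bit with bias $b$ toward its sign. Let $\omega_R(b)$ be the expected square of the posterior mean of the root's sign.

**Theorem 2** (Benchmark). *Assume Condition 1.*

1. *The limit $\omega=\lim_{R\to\infty}\omega_R(b)$ exists and is the same for all $b\in(0,1]$.*
2. *If $n\kappa\le1$, then $\omega=0$. Otherwise $\omega\ge1-1/(n\kappa)$.*
3. *If $\Omega=\Omega_0$ and $x$ is uniform, every estimator has $\mathbb E(\widehat{\mathbf M}_{ij}-x_ix_j)^2\ge1-\omega^2-o(1)$ for all $(i,j)$.*

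These facts follow from known arguments. For one-bit observations, part 1 is a theorem of Yu and Polyanskiy (2024). Appendix A proves all three parts under Condition 1.

## 3 OUR RESULTS

### 3.1 Spread Flows

Assume $z<n$. Fix $m\in(z,n)$, and fix $\vartheta\in(0,1/2]$ small enough that
$$\rho:=z/m^{1-\vartheta}<1,\qquad\text{equivalently}\qquad \bar z:=z^{1/(1-\vartheta)}<m.$$
Fix an integer $q\ge4$ with $\bar z(\bar z/m)^{q-3}\le1/2$. Let $h$ be the largest even integer with $m^h\le d$, and put
$$\ell=qh,\qquad A=\log^2d.$$
A walk of length $\ell$ has *checkpoints* $v_t=\gamma_{th}$ for $0\le t\le q$. *Leg* $t$ runs from $v_{t-1}$ to $v_t$. Legs $2,\dots,q-1$ are the *middle* legs. Our walks start at rows, so all checkpoints are rows.

**Definition 2** (Spread Flow). *Let $C\ge1\ge\eta>0$. A $(C,\eta)$-spread flow from row $a$ to row $o$ is a distribution on walks of length $\ell$ from $a$ to $o$ such that, for all vertices $v,w$:*

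- **(a)** $\mathbb P(\gamma_k=w)\le Cm^{-k}+A/d$ *for* $1\le k\le\ell-h$.
- **(b)** $\mathbb P(\gamma_{\ell-k}=w)\le\eta m^{-k}+A/d$ *for* $1\le k\le h$.
- **(c)** *For each middle leg $t$ and $1\le k\le h$, both $\mathbb P(v_{t-1}=v,\gamma_{(t-1)h+k}=w)$ and $\mathbb P(v_t=v,\gamma_{th-k}=w)$ are at most $Am^{-k}/d$.*
- **(d)** *For each middle leg $t$, $\mathbb P(v_{t-1}=v,v_t=w)\le C/d^2$.*

*The flow is* Markov *if, given any checkpoint, the parts of the walk before and after it are independent.*

The parity of $k$ determines the side on which $\gamma_k$ lies. So (a)–(c) also bound the probability that the corresponding step is a given edge.

**Lemma 1** (Preprocessing). *Given $\Omega$, rows $a,o$, a set $B\subseteq\Omega$ and $K\le h$, one can decide in polynomial time whether $\Omega$ carries a $(C,\eta)$-spread flow from $a$ to $o$ whose first $K$ steps lie in $B$. If it does, one can construct a polynomial-time sampler for such a flow that is Markov.*

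*Proof.* For each leg $t$ and each pair of rows $v,v'$, introduce a nonnegative flow of value $J_t(v,v')$ from $(v,0)$ to $(v',h)$ in the time-expanded graph on $V\times\{0,\dots,h\}$. Require that:

- $J_1$ has total mass one and is supported on $v=a$;
- $J_q$ is supported on $v'=o$;
- the second marginal of $J_t$ equals the first marginal of $J_{t+1}$.

Conditions (a)–(d) and the restriction to $B$ are linear in these variables. Any spread flow of the required kind gives a feasible point through its marginals.

Conversely, given a feasible point, draw the checkpoints as a Markov chain with pair marginals $J_t$. Then draw each leg independently by following the flow between its endpoints. The resulting walk has the prescribed marginals. $\square$

For a Markov spread flow, call a value $v$ of $v_t$ *typical* if $\mathbb P(v_t=v)\ge1/(2qd)$. Call a walk *regular* if all its checkpoints are typical. There are only $d$ rows, so a walk is regular with probability at least $1/2$. Regular walks can be sampled efficiently, by conditioning the chain of checkpoints.

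The next lemma is the core of the analysis. It assumes nothing about the graph.

**Lemma 2** (Overlap Bound). *Let $\gamma,\gamma'$ be independent walks from a Markov $(C,\eta)$-spread flow, each conditioned to be regular. Let $I$ be the number of edges they share. For fixed $K\ge0$, let $\mathcal A$ be the event that some shared edge is not among the first $K$ steps of $\gamma'$. Then*
$$\mathbb E\big[z^I\mathbb 1_{\mathcal A}\big]\le C_1(\rho^K+\sqrt\eta)+o(1),$$
*uniformly over graphs and flows. The constant $C_1$ does not depend on $K$ or $\eta$.*

*Proof.* We work with unconditioned walks and insert the indicator of the event $\mathcal G$ that both are regular. This costs a factor of at most 4.

For a middle leg $t$ and typical $v,w$, condition (d) gives
$$\mathbb P(v_{t-1}=v,v_t=w)\le4q^2C\,\mathbb P(v_{t-1}=v)\,\mathbb P(v_t=w).$$
Let $f\ge0$ depend on the legs before $t$, and let $g\ge0$ depend on the legs after $t$. By the Markov property,
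$$\mathbb E[fg\,\mathbb 1_{\rm regular}]\le4q^2C\;\mathbb Ef\;\mathbb Eg. \tag{2}$$

*Step 1: $\mathbb E[\bar z^I\mathbb 1_{\mathcal G}]\le\mathrm{polylog}$.* Fix $\gamma$, which has at most $\ell$ edges. Let $I_t$ count the edges of $\gamma$ used by leg $t$ of $\gamma'$. Then $I_t$ is at most the index, within that leg, of its last step in $\gamma$. For a middle leg, a typical $v$ and any $j\ge0$, condition (c) therefore gives
$$\mathbb E\big[\bar z^{I_t}\mathbb 1_{I_t\ge j}\mid v_{t-1}=v\big]\le\mathbb 1_{j=0}+2qA\ell\sum_{k\ge j}(\bar z/m)^k\le\mathrm{polylog}\cdot(\bar z/m)^j. \tag{3}$$
Reading the leg backward gives the same bound conditional on a typical $v_t$. In the same way, (a), (b) and $\bar z^h\le d$ show that $\mathbb E\bar z^{I_1}$ and $\mathbb E\bar z^{I_q}$ are at most $\mathrm{polylog}$.

Let $t^*$ be a middle leg that minimizes $I_t$, and let $j$ be the minimum. Summing over the possible values of $t^*$ and $j$,
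$$\bar z^I\le\sum_{t^*}\sum_{j\ge0}\bar z^{\,j}\,\bar z^{I_1}\bar z^{I_q}\prod_{\text{middle }t\ne t^*}\bar z^{I_t}\mathbb 1_{I_t\ge j}.$$
Apply (2) at leg $t^*$, keeping the indicators of typical checkpoints inside $f$ and $g$. Bound $\mathbb Ef$ with the forward form of (3), and $\mathbb Eg$ with the backward form. The term $(t^*,j)$ contributes at most
$$\mathrm{polylog}\cdot\big(\bar z(\bar z/m)^{q-3}\big)^j\le\mathrm{polylog}\cdot2^{-j}.$$
Summing proves the claim.

*Step 2: meetings in the middle are negligible.* Let $\mathcal C$ be the event that one of the walks, at a time in $[h,\ell-h]$, visits a vertex of the other. By (a) and $m^h>d/m^2$, we have $\mathbb P(\mathcal C)\le\mathrm{polylog}/d$. Hölder's inequality and Step 1 give
$$\mathbb E[z^I\mathbb 1_{\mathcal G\cap\mathcal C}]\le\mathbb E[\bar z^I\mathbb 1_{\mathcal G}]^{1-\vartheta}\,\mathbb P(\mathcal C)^\vartheta=o(1).$$

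*Step 3: meetings near the ends.* Let $P,P'$ be the first legs of $\gamma,\gamma'$. Let $L,L'$ be their last legs, read backward from $o$. Let $\tau$ and $\tau'$ be the indices of the last steps of $P'$ and $L'$, respectively, that lie in $P\cup L$ (zero if there is none). Outside $\mathcal C$,
$$z^I\mathbb 1_{\mathcal A}\le z^{\tau+\tau'}(\mathbb 1_{\tau>K}+\mathbb 1_{\tau'>0}). \tag{4}$$
By (2), at the cost of a factor $(4q^2C)^2$, we may drop $\mathbb 1_{\mathcal G}$ and treat $P,L,P',L'$ as independent.

Let $g_k(e)$ and $g'_k(e)$ be the probabilities that step $k$ of $P'$, respectively $L'$, is the edge $e$. Put
$$X_K=\sum_{K<k\le h}z^k\sum_{e\in P\cup L}g_k(e),\qquad X'=\sum_{1\le k\le h}z^k\sum_{e\in P\cup L}g'_k(e).$$
Given $P$ and $L$, the expectation of the right side of (4) is at most
$$X_K(1+X')+(1+X_0)X'. \tag{5}$$

Write $u_k=Cm^{-k}+A/d$, and let $e_j$ be step $j$ of $P$ or of $L$. We have $g_k\le u_k$, $\sum_eg_k(e)=1$ and $\mathbb P(e_j=e)\le u_j$. Hence
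$$\|g_k(e_j)\|_{L^2}\le\sqrt{u_k\min(u_k,u_j)}\le u_k^{1-\vartheta}u_j^\vartheta .$$
Moreover, $\sum_{j\le h}u_j^\vartheta=O(1)$ and $z^h/d^{1-\vartheta}\le\rho^h=d^{-\Omega(1)}$. Minkowski's inequality now gives
$$\|X_K\|_{L^2}\le O(1)\sum_{K<k\le h}z^ku_k^{1-\vartheta}\le O(\rho^K)+o(1).$$
The same computation with $g'_k\le\eta m^{-k}+A/d$ gives $\|X'\|_{L^2}\le O(\sqrt\eta)+o(1)$. The implied constants do not depend on $K$ or $\eta$. Applying Cauchy–Schwarz to (5) finishes the proof. $\square$

The uniform sample supplies spread flows whenever $z<n$. We prove this in Appendix B.

**Lemma 3** (Existence). *For every $\delta>0$ there is $C\ge1$ such that, for every $\eta\in(0,1]$, there is an integer $D$ with the following property. Let $G'$ be a random bipartite graph with edge probability $n/d$ and between $d-O(1)$ and $d$ vertices on each side. Add a row $o$ adjacent to $D$ fixed columns. For large $d$, with probability at least $1-\delta$, at least $d/C$ rows of $G'$ have a $(C,\eta)$-spread flow to $o$ in the resulting graph.*

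We now turn a flow into an estimator. Put $C_2=2+2C_1$.

**Lemma 4** (Flow Estimator). *Fix $\Omega$ and a flow returned by Lemma 1 for $(a,o,B,K)$. One can compute a statistic $F$ in polynomial time with the following properties.*

1. *Given the noise, the law of $x_ax_oF$ does not depend on $x$.*
2. *For large $d$, there is a function $\phi$ of $(\xi_e)_{e\in B}$ such that*
$$\mathbb E\phi=1,\qquad\mathbb E\phi^2\le C_2,\qquad\mathbb E(x_ax_oF-\phi)^2\le C_1(\rho^K+\sqrt\eta)+o(1).$$

*Proof.* Let $O(\gamma)$ be the set of edges that $\gamma$ traverses an odd number of times. By (1),
$$\prod_{e\in O(\gamma)}\frac{\psi(Y_e)}\kappa=x_ax_o\prod_{e\in O(\gamma)}\zeta_e .$$
Let $F$ be the average of the left side over $d^{q+1}$ independent regular walks. Part 1 is immediate.

Let $\Phi$ be the exact average of $\prod_{e\in O(\gamma)}\zeta_e$ over a regular walk. Since $z^\ell\le d^q$, we have $\mathbb E(x_ax_oF-\Phi)^2\le1/d$. Also $\mathbb E\Phi=1$, and Lemma 2 with $K=0$ gives $\mathbb E\Phi^2\le\mathbb Ez^I\le C_2$.

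Take $\phi=\mathbb E[\Phi\mid(\xi_e)_{e\in B}]$. Then
$$\mathbb E(\Phi-\phi)^2=\mathbb E\Big[z^{|O(\gamma)\cap O(\gamma')|}-z^{|O(\gamma)\cap O(\gamma')\cap B|}\Big]\le\mathbb E[z^I\mathbb 1_{\mathcal A}],$$
because outside $\mathcal A$ all shared edges lie in $B$. Lemma 2 completes the proof. $\square$

### 3.2 Optimal Error for Semi-Random Matrix Completion

**Theorem 3** (Semi-Random Error Bound). *Fix $n>0$, an observation model satisfying Condition 1, and $\epsilon>0$. There is an algorithm with running time $d^{O(1)}$ such that the following holds for all large $d$. For every $x\in\{\pm1\}^V$, every adversary in Definition 1, and every entry $(i,j)$,*
$$\mathbb E\big(\widehat{\mathbf M}_{ij}-x_ix_j\big)^2\le1-\omega^2+\epsilon .$$
*The expectation is over $\Omega_0$, the noise and the algorithm's randomness. The exponent depends on $n$, the observation model and $\epsilon$.*

*Proof.* If $n\kappa\le1$, output zero. Otherwise let $\delta$ be a small constant multiple of $\epsilon$. We treat each entry $(i,j)$ separately.

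*Constants.* Choose the following, in order.

1. Take $C$ from Lemma 3 for this $\delta$. This fixes $C_1$ and $C_2$. Put $b=1/(4CC_2)$.
2. Take an even $R\ge2$ with $\omega_R(b)\,\omega_{R+1}(b)\ge\omega^2-\delta$, using Theorem 2.
3. Take $S$ so that two Galton–Watson trees of depths $R$ and $R+1$ have at most $S$ vertices in total, with probability at least $1-\delta$.
4. Take $K$ and $\eta$ with $C_1(\rho^K+\sqrt\eta)\le(\delta/S)^2$. Then take $D$ from Lemma 3.
5. Take $S'$ so that $S$ Galton–Watson trees of depth $K$ have at most $S'$ edges in total, with probability at least $1-\delta$.

*The algorithm.* A *candidate* consists of:

- two disjoint trees in $\Omega$, rooted at row $i$ and column $j$, of depths at most $R$ and $R+1$, with at most $S$ vertices in total;
- a row $o$;
- for each *boundary* vertex $a$, a set $B_a\subseteq\Omega$ of at most $S'$ edges and a multiple $\lambda_a\in[0,1]$ of $\delta/S$.

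Here the boundary vertices are those at depth $R$ in the first tree and at depth $R+1$ in the second. They are all rows. There are $d^{O(1)}$ candidates.

Each candidate defines an estimator. For every $a$ with $\lambda_a>0$, solve the linear program of Lemma 1 for $(a,o,B_a,K)$ by a fixed deterministic method, and compute the statistic $F_a$ of Lemma 4. Discard the candidate if one of these programs is infeasible. Draw independent signs $\sigma_a$ with means
$$\lambda_a\,\mathrm{clip}(F_a/C_2),$$
using a uniform sign when $\lambda_a=0$. In each tree, compute the posterior mean of the root as in Section 2.4, treating the $\sigma_a$ as boundary bits of bias $b$. The estimate is the product of the two posterior means.

By Lemma 4, passing from the all-ones signs to $x$ multiplies $\sigma_a$ by $x_ax_o$. It also multiplies $Y_{uv}$ by $(x_ux_o)(x_vx_o)$. The two posterior means are then multiplied by $x_ix_o$ and $x_jx_o$. Consequently, given $\Omega$, the mean squared error of a candidate does not depend on $x$.

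The algorithm estimates this error by running the candidate on synthetic observations with all signs equal to one. Squared errors lie in $[0,4]$. By Hoeffding's inequality, $O(\delta^{-2}\log d)$ runs per candidate make all estimates accurate to within $\delta$, with probability $1-o(1)$. The algorithm applies the best candidate to the real observations. It remains to show that a good candidate usually exists.

*A good candidate.* Explore $\Omega_0$ from $i$ to depth $R$ and from $j$ to depth $R+1$. This exposes only the entries incident to the set $U$ of explored non-boundary vertices. Up to total variation $o(1)$, the result is a pair of disjoint, independent Galton–Watson trees. With probability at least $1-\delta-o(1)$, they have at most $S$ vertices.

Next, expose the entries of a sufficiently large constant number of unexplored rows. With probability at least $1-\delta$, one of them has degree at least $D$. Call it $o$, and keep $D$ of its edges. Let $G'$ be obtained from $\Omega_0$ by deleting these exposed rows and $U$. Conditional on everything exposed, $G'$ is a fresh random graph, and it contains the boundary vertices.

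Call a row of $G'$ *good* if it has a $(C,\eta)$-spread flow to $o$ in $G'$ together with the $D$ kept edges. By Lemma 3, with probability at least $1-\delta$ there are at least $d/C$ good rows. Given their number, they form a uniformly random set of rows of $G'$, by symmetry.

On this event, if we inspect the boundary vertices one at a time, each is good with conditional probability at least $(d/C-S)/d\ge1/(2C)$. Using extra randomness, we can therefore *mark* boundary vertices so that:

- given the trees, the marks are independent with probability $1/(2C)$ each;
- on the event above, every marked vertex is good.

Let $B_a$ be the edge set of the depth-$K$ exploration of $G'$ from $a$. With probability at least $1-\delta-o(1)$, these sets are pairwise disjoint, avoid the neighbors of $o$, and have at most $S'$ edges each. They are also disjoint from the two trees, since every tree edge touches $U$.

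Assume that all these events hold, which has probability $1-O(\delta)$. Since $\Omega\supseteq\Omega_0$, the linear program is feasible for every marked $a$. Its solution may use adversarial entries, but Lemma 4 applies to every solution. Let $\phi_a$ be the resulting function. From $\mathrm{clip}(y)\ge y-y^2/4$ we get
$$\mathbb E\,\mathrm{clip}(\phi_a/C_2)\ge\frac3{4C_2}.$$
So some $\lambda_a^*\in[0,1]$ satisfies $\lambda^*_a\,\mathbb E\,\mathrm{clip}(\phi_a/C_2)=1/(2C_2)$. Round $\lambda_a^*$ down to a multiple $\lambda_a$ of $\delta/S$. For unmarked $a$, put $\lambda_a=0$. This defines a candidate.

*Its error.* Condition on $\Omega_0$, $\Omega$ and the marks. The noise is independent of all three. Define ideal signs $\sigma_a^*$ with means $x_ax_o\lambda_a^*\,\mathrm{clip}(\phi_a/C_2)$ for marked $a$, and mean zero otherwise. By Lemma 4 and the choice of $K$ and $\eta$, the real and ideal signs can be coupled so that
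$$\mathbb P(\sigma\ne\sigma^*)\le S\big(2\delta/S+o(1)\big).$$
Replacing $\sigma$ by $\sigma^*$ therefore changes the error by $O(\delta)$.

The sets $B_a$ and the trees are disjoint, so the ideal signs are independent of each other and of the noise on the trees. The bias of $\sigma_a^*$ toward $x_ax_o$ is $1/(2C_2)$ if $a$ is marked, and zero otherwise. Hence the ideal error is a function of the trees and the marks alone, with values in $[0,4]$.

Average this function over the marks. The boundary bits become independent with bias $b$, so we obtain the experiment of Section 2.4 on each tree, for the signs $x_vx_o$. A posterior mean $\mu$ of a root sign $s$ satisfies $\mathbb E[\mu s]=\mathbb E\mu^2$. Averaging over the two independent trees thus gives
$$1-\omega_R(b)\,\omega_{R+1}(b)+o(1)\le1-\omega^2+\delta+o(1).$$
The failure events and the selection step add $O(\delta)$. $\square$

**Remark 1.** *The content of Theorem 3 is computational. With unlimited time, one could compute the posterior mean on all of $\Omega$ under a uniform prior. Its error does not depend on $x$ and can only decrease as entries are added.*

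## 4 APPLICATIONS TO NOISY AND ONE-BIT MATRIX COMPLETION

In the first two corollaries, $\mathbf M^\star_{ij}=\alpha x_ix_j$, and $\alpha$, $n=pd$ and the noise law are fixed and known. The *risk* of an estimator is the maximum of $\mathbb E\|\widehat{\mathbf M}-\mathbf M^\star\|_F^2/\|\mathbf M^\star\|_F^2$ over all signs and all adversaries. Proofs are in Appendix C.

**Corollary 1** (Semi-Random Noisy Matrix Completion). *Suppose the additive noise has a symmetric density $g$. The minimax risk has the same limit $1-\omega^2$ in the semi-random and uniform models, and it is attained to within any fixed $\epsilon>0$ in polynomial time. The limit is below one if and only if*
$$\frac{pd}2\int\frac{\big(g(y-\alpha)-g(y+\alpha)\big)^2}{g(y-\alpha)+g(y+\alpha)}\,dy>1 .$$

**Corollary 2** (Semi-Random One-Bit Matrix Completion). *Suppose each observation equals $+1$ with probability $f(\mathbf M^\star_{ij})$, where $f(-\alpha)=1-f(\alpha)\ne1/2$. The conclusions of Corollary 1 hold with the threshold condition*
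$$pd\,\big(2f(\alpha)-1\big)^2>1 .$$

For the last application, each vertex $v$ carries an unknown orthogonal matrix $\mathbf G_v\in\mathbb R^{r\times r}$. The ground truth is the $rd\times rd$ matrix of rank $r$ with blocks $\mathbf G_i\mathbf G_j^\top$. Definition 1 is applied to whole blocks.

**Corollary 3** (Rank-$r$ Block Completion). *Fix $1\le z<n$. Suppose that, given $\Omega$, the observed blocks $\mathbf Y_{ij}$ are independent and satisfy*
$$\mathbb E\mathbf Y_{ij}=\mathbf G_i\mathbf G_j^\top,\qquad\mathbb E\mathbf Y_{ij}\mathbf Y_{ij}^\top\preceq z\mathbf I,\qquad\mathbb E\mathbf Y_{ij}^\top\mathbf Y_{ij}\preceq z\mathbf I.$$
*There are $c=c(n,z)>0$ and a polynomial-time algorithm, knowing only $n$ and $z$, that outputs a row $o$ and matrices $\widehat{\mathbf G}_a$ such that, for large $d$,*
$$\frac1{rd}\,\mathbb E\sum_{\text{rows }a}\big\|\widehat{\mathbf G}_a-\mathbf G_a\mathbf G_o^\top\big\|_F^2\le1-c .$$

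**Remark 2.** *Suppose each block is correct with probability $\theta$ and is otherwise a uniformly random orthogonal matrix. After the observations are divided by $\theta$, the condition $z<n$ becomes the Kesten–Stigum bound $pd\,\theta^2>1$. For $r>1$ we do not claim that this condition is necessary or that the error is optimal.*

# Supplementary Materials

## A Prior Results on Trees

This appendix proves Theorem 2. Inequality (6) is due to Evans et al. (2000). The extremal argument in part 1 is that of Yu and Polyanskiy (2024), which is short when the offspring law is Poisson.

A symmetric channel with input $X\in\{\pm1\}$ is equivalent to one that reveals a *reliability* $T\in[0,1]$, independent of $X$, and a bit with bias $T$ toward $X$. We identify the channel with the law $\mu$ of $T$, and write $\Delta_b$ for the point mass at $b$.

Write $\mu\preceq\nu$ if $\mu$ can be simulated from the output of $\nu$. By Blackwell's (1953) theorem for two hypotheses, this holds exactly when $\nu$ has no larger testing error than $\mu$ under every prior. When the prior has mean $t$, the best guess has correlation $\mathbb E\max(T,t)$ with $X$. Therefore
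$$\mu\preceq\nu\iff\beta_\mu(t)\le\beta_\nu(t)\ \text{ for all }t\in[0,1],\qquad\text{where }\beta_\mu(t)=\mathbb E_\mu\max(T,t).$$
The function $\beta_\mu$ determines $\mu$, so monotone sequences of channels converge weakly.

We use three operations:

- $\mu*\nu$ observes the input through both channels independently;
- $\varphi\mu$ is the law of $\varphi T$, and corresponds to first multiplying the input by a random sign of mean $\varphi$;
- $\mathcal E\mu$ is the law of $|\psi(\xi)|\,T$ with independent factors, and corresponds to crossing one edge.

The tree recursion is
$$\mathcal Q\mu=\sum_{k\ge0}e^{-n}\frac{n^k}{k!}(\mathcal E\mu)^{*k}.$$
It is monotone and weakly continuous. With $\chi(\mu)=\mathbb E_\mu T^2$, we have $\omega_R(b)=\chi(\mathcal Q^R\Delta_b)$.

*Proof of part 1.* We first show that
$$\varphi(\mu*\nu)\preceq(\varphi\mu)*(\varphi\nu). \tag{6}$$
Condition on the two reliabilities $s\ge t$, where we may assume $s>0$. Both sides output two bits with means $\varphi sX$ and $\varphi tX$. The product of the bits has mean $st$ on the left and $\varphi^2st$ on the right. On the right, we may replace the second bit by the first bit times an independent sign of mean $t/s$. This preserves both means and gives the product mean $t/s$. Since $\varphi^2st\le st\le t/s$, making the replacement with a suitable probability reproduces the left side.

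By induction, $\varphi(\nu^{*k})\preceq(\varphi\nu)^{*k}$ for every $k$. Hence $\varphi\mathcal Q\mu\preceq\mathcal Q(\varphi\mu)$.

The sequence $\mathcal Q^R\Delta_1$ decreases to a fixed point $\mu^+$. Put $\omega=\chi(\mu^+)$. Since $b\mu^+\preceq\mathcal Q(b\mu^+)$, the sequence $\mathcal Q^R(b\mu^+)$ increases to a fixed point $\mu^-$. As $b\mu^+\preceq\Delta_b\preceq\Delta_1$, it suffices to prove $\mu^+\preceq\mu^-$.

We may assume $\mu^+\ne\Delta_0$, so that $\nu:=\mathcal E\mu^+\ne\Delta_0$. Let $\varphi\in[b,1]$ be the largest value with $\varphi\mu^+\preceq\mu^-$, and suppose $\varphi<1$. Fix $t<1$. As $k\to\infty$, we have $\beta_{(\varphi\nu)^{*k}}(t)\to1$, whereas $\beta_{\varphi(\nu^{*k})}(t)\le\max(\varphi,t)<1$. Every $k$ has positive Poisson weight, so
$$\beta_{\varphi\mu^+}(t)<\beta_{\mathcal Q(\varphi\mu^+)}(t)\le\beta_{\mu^-}(t).$$
By compactness, $\beta_{\varphi'\mu^+}\le\beta_{\mu^-}$ on $[0,(1+\varphi)/2]$ for some $\varphi'\in(\varphi,(1+\varphi)/2]$. For larger $t$, we have $\beta_{\varphi'\mu^+}(t)=t\le\beta_{\mu^-}(t)$. This contradicts the maximality of $\varphi$. $\square$

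*Proof of part 2.* For $st<1$,
$$\chi(\Delta_s*\Delta_t)=\frac{s^2+t^2-2s^2t^2}{1-s^2t^2}\le s^2+t^2.$$
So $\chi$ is subadditive under $*$. Also $\chi(\mathcal E\mu^+)=\kappa\omega$. If $\omega>0$, the fixed-point equation gives
$$\omega\le\mathbb E\min(1,k\kappa\omega)<n\kappa\omega,\qquad k\sim\mathrm{Poisson}(n),$$
and hence $n\kappa>1$.

Conversely, let $z<n$. Consider $n^{-R}\sum_wx_w\prod_e\psi(Y_e)/\kappa$, where $w$ ranges over depth $R$ and $e$ ranges over the path from the root to $w$. Its product with the root's sign has mean one. Grouping pairs of paths by the length of their common part shows that its second moment is $\sum_{j\le R}(z/n)^j$. Cauchy–Schwarz gives $\omega_R(1)\ge1-z/n$. $\square$

*Proof of part 3.* Up to total variation $o(1)$, the depth-$R$ explorations from $i$ and $j$ are disjoint, independent Galton–Watson trees. Reveal every sign except those at depth less than $R$ in these trees. This can only reduce the optimal error. The posterior now factors over the two trees, so the optimal error is $1-\omega_R(1)^2+o(1)$. Let $R\to\infty$. $\square$

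## B Existence of Spread Flows

*Proof of Lemma 3.* Implied constants in this proof do not depend on $C$, $\eta$ or $D$. Note that $n>1$, and that $n^{-h}\le1/d$ for large $d$.

Let $\mathcal P$ be the set of self-avoiding paths of length $\ell$ that end at $o$ and visit exactly one neighbor of $o$. Give each of them weight $w_0=1/(Dn^{\ell-1})$, and let $Z=w_0|\mathcal P|$. There are $(1-o(1))Dd^{\ell-1}$ potential paths, each present with probability $p^{\ell-1}$. So $1-o(1)\le\mathbb EZ\le1$.

*Counting paths.* Condition on the presence of a potential path $\gamma$. Let $H$ consist of the path $\gamma_0,\dots,\gamma_{\ell-1}$, together with the other neighbors of $o$ as isolated vertices. At most one path inside $H$ joins two given vertices. We claim that for $u,w\in H$ and $k\le\ell$,
$$\sum_{\pi}p^{\#\{\text{edges of }\pi\text{ outside }H\}}=O(n^k/d), \tag{7}$$
where $\pi$ ranges over the potential self-avoiding paths in $G'$ of length $k$ from $u$ to $w$ that are not contained in $H$.

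Such a path alternates between $s+1$ segments inside $H$, possibly single vertices, and $s\ge1$ excursions whose edges and inner vertices lie outside $H$. An excursion of length $j$ with given endpoints contributes at most $d^{j-1}p^j=n^j/d$. Given their lengths $i$ and $i'$, the first and last segments have at most two choices each. Each other segment, together with the length of the excursion before it, has at most $\ell(\ell+D)^2$ choices. So the sum is at most
$$\sum_{i,i'\ge0}\frac{4n^{k-i-i'}}d\sum_{s\ge1}\Big(\frac{\ell(\ell+D)^2}d\Big)^{s-1},$$
which proves (7).

For $T=\{0=t_0<\dots<t_s<\ell\}$ with $s\le2$, let $N_T(\gamma)$ be the weight of the paths in $\mathcal P$ that agree with $\gamma$ at all times in $T$. Split such a path at these times. The pieces are edge-disjoint, so (7) applies to each separately. The last piece reaches one of the $D$ neighbors of $o$, and only one choice of it lies inside $H$. Therefore
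$$\mathbb E[N_T(\gamma)\mid\gamma\in\mathcal P]\le O(1)\Big(\frac{n^{-(\ell-t_s)}}D+\frac1d\Big)\prod_{i=1}^s\Big(n^{-(t_i-t_{i-1})}+\frac1d\Big). \tag{8}$$

*The total weight.* Given $\gamma\in\mathcal P$, the paths that avoid $\gamma_0,\dots,\gamma_{\ell-1}$ have expected weight at most one. Any other path first meets these vertices at some time $j\le\ell-1$, at one of $\ell$ vertices. Its initial part contributes at most $n^j$. Its remainder up to time $\ell-1$ can lie inside $H$ only if the meeting vertex is $\gamma_j$. By (7),
$$\mathbb E[Z\mid\gamma\in\mathcal P]\le1+w_0\sum_{j<\ell}n^j\Big(1+O\big(\ell Dn^{\ell-1-j}/d\big)\Big)\le1+O(1/D)+o(1).$$
Hence $\mathrm{Var}\,Z\le O(1/D)+o(1)$.

*Removing heavy paths.* Each of the $O(\ell)$ constraints in Definition 2 concerns a set $T$ of one or two times, and bounds the point probabilities at those times by a number $c_T$. Call $\gamma\in\mathcal P$ *heavy* if
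$$N_{\{0\}}(\gamma)>\frac C{4d},\qquad\text{or}\qquad N_{\{0\}\cup T}(\gamma)>\frac{c_T}{4d}\ \text{ for some constraint}.$$
By (8) and Markov's inequality, given $\gamma\in\mathcal P$, these events have the following probabilities, up to constant factors.

| Constraint | Bound from (8) | Probability of violation |
|---|---|---|
| start | $1/d$ | $1/C$ |
| (a), index $k$ | $(n^{-k}+1/d)/d$ | $(m/n)^k/C+1/A$ |
| (b), index $k$ | $(n^{-k}/D+1/d)/d$ | $(m/n)^k/(\eta D)+1/A$ |
| (c), index $k$ | $m^{-k}/d^2$ | $1/A$ |
| (d) | $1/d^3$ | $1/C$ |

There are fewer than $q$ constraints of type (d), and $\ell/A=o(1)$. So the heavy paths have expected total weight
$$O\big(1/C+1/(\eta D)\big)+o(1).$$
Choose $C$ large in terms of $\delta$, and then $D$ large in terms of $\delta$ and $\eta$. With probability at least $1-\delta$, we have $Z\ge3/4$ and the heavy paths weigh at most $1/4$.

*Conclusion.* On this event, let $Z_a$ be the weight of the non-heavy paths that start at $a$. Then $\sum_aZ_a\ge1/2$ and $Z_a\le C/(4d)$ for every $a$. Rows with $Z_a<1/(4d)$ contribute at most $1/4$ to the sum. So at least $d/C$ rows have $Z_a\ge1/(4d)$.

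For such a row, take the uniform distribution on its non-heavy paths. Its point probabilities at the times $T$ are at most $(c_T/4d)/Z_a\le c_T$. It is therefore a $(C,\eta)$-spread flow. $\square$

## C Omitted Proofs From Section 4

### C.1 Proof of Corollaries 1 and 2

For symmetric additive noise, Condition 1 holds with $\xi=\alpha+\mathbf N_{ij}$, and
$$\psi(y)=\frac{g(y-\alpha)-g(y+\alpha)}{g(y-\alpha)+g(y+\alpha)}.$$
Thus $\kappa$ is one half of the integral in Corollary 1.

For one-bit observations, Condition 1 holds with $\xi\in\{\pm1\}$ of mean $\theta=2f(\alpha)-1$. Then $\psi(y)=\theta y$ and $\kappa=\theta^2$.

In both cases, Theorem 3 bounds the semi-random minimax risk from above. Theorem 2(3) bounds the uniform minimax risk from below, and the uniform model is the case of an adversary who adds nothing. The threshold follows from Theorem 2(2). $\square$

### C.2 Proof of Corollary 3

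Lemmas 1–3 involve only $z$, $n$ and the graph. Apply them with $\delta=1/4$, $\eta=1$ and $K=0$. As in the proof of Theorem 3, expose a constant number of rows of $\Omega_0$ to find one of degree at least $D$. By Lemma 3, with probability at least $1/2$, some row receives spread flows from at least $d/C$ rows.

The algorithm uses Lemma 1 to choose the row $o$ that receives spread flows from the most rows. For each such row $a$, it samples $d^{q+1}$ regular walks and erases their loops. It multiplies the observed blocks along each resulting path, transposing a block when the path moves from a column to a row. Let $\mathbf F_a$ be the average of these products. Each product has independent factors, so $\mathbb E\mathbf F_a=\mathbf G_a\mathbf G_o^\top$.

Consider two paths that share $k$ edges, and condition on the shared blocks. The two products become independent. The conditional mean of each is a product of the $k$ shared blocks or their transposes, interleaved with orthogonal matrices. Its expected squared Frobenius norm is at most $rz^k$. By Cauchy–Schwarz, the expected inner product of the two products is at most $rz^k$.

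Loop erasure can only reduce the number of shared edges. So Lemma 2 gives, for large $d$,
$$\mathbb E\|\mathbf F_a\|_F^2\le r\big(\mathbb Ez^I+z^\ell/d^{q+1}\big)\le C_2r.$$
With $\widehat{\mathbf G}_a=\mathbf F_a/C_2$, it follows that
$$\mathbb E\|\widehat{\mathbf G}_a-\mathbf G_a\mathbf G_o^\top\|_F^2\le r(1-1/C_2).$$
For all other rows, output zero, which has error $r$. The claim holds with $c=1/(2CC_2)$. $\square$
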